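# Level Set Forecasting on the Training Sample: Sharp Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Level Set Forecaster (LSF) of Hasson, Wang, Januschowski and Gasthaus predicts a conditional distribution by binning training labels according to their fitted values. Its consistency theorem requires eight assumptions and bins of minimum size $(\ln n)^2$. We show that this theorem is vacuous or false, depending on how one assumption is read, and we replace it with a sharp one. Our condition divides the feature space into $J$ blocks and counts the rankings that the fit can induce on one block while the other data are held fixed. If the logarithms of these counts sum to $H$ and the minimum bin size is $k$, then the worst-case squared estimation error of LSF has order $\min\{1,J/k+H/n\}$. This yields necessary and sufficient conditions on $(k,J,H)$ for consistency, with no continuity assumptions. The results cover boosted trees, and also kernel and nearest-neighbour regression, for which a global count is uninformative.

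## 1 Introduction

A simple way to obtain a probabilistic forecast from a regression model is to report the labels of the training points that received similar predictions. Hasson et al. [1] developed this idea into LSF and found it competitive with deep forecasting models. The method fits one model and holds out no data. This makes it hard to analyse, because the labels in a bin also helped to decide which points belong to it.

The main theorem of [1] asserts that LSF is consistent when the point estimator is consistent and non-degenerate. It gives no rate and leaves the non-degeneracy conditions unverified. This paper makes three contributions.

1. We show that those conditions do not control the reuse of labels (Proposition 1). We introduce a quantity that does, *blockwise capacity*, and determine exactly which capacities and bin sizes guarantee consistency (Theorem 1).
2. We prove matching finite-sample bounds on the estimation error, without logarithmic factors, and derive rates for the total error (Theorem 2).
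3. We bound the capacity of standard estimators (Theorem 3). For example, LSF built on a moving-window average is consistent for every bin size $k\to\infty$ with $k=o(n)$. This holds for every distribution with $\mathbb EY^2<\infty$ whose conditional mean determines its conditional law.

Section 2 recalls the algorithm and Section 3 states the results. Section 4 derives the upper bounds from one general inequality, and Section 5 discusses earlier work. The appendices contain the remaining proofs.

## 2 Level Set Forecaster

Let $\mathcal D=((X_i,Y_i))_{i\le n}$ be an IID sample in $\mathbb R^d\times\mathbb R$, and let $(X,Y)$ be an independent test point. A point estimator $\mathcal A$ maps $\mathcal D$ to a function $f=f_{\mathcal D}$, jointly measurable in the data and the query. Write $k\in\{1,\dots,n\}$ for `min_bin_size`.

**Building the bins.** Scan the distinct values of $f(X_1),\dots,f(X_n)$ in increasing order. Add all observations with the current value to the current bin, and close the bin once it holds at least $k$ observations. Observations left over at the end join the last closed bin. Assign each real number to the bin of its nearest fitted value, breaking ties to the left. The bins then partition $\mathbb R$ into at most $n/k$ intervals.

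**Forecasting from the bins.** The forecast $\hat F_x$ is the empirical CDF of the labels in the bin containing $f(x)$. Its target is $F_x(y)=P(Y\le y\mid X=x)$. We also use the population CDF of that bin,
$$\bar F_x(y)=P\big(Y\le y\mid \mathcal D,\ f(X)\text{ lies in the bin of }f(x)\big).$$
Throughout, $\|\cdot\|$ is the supremum norm in $y$. The letters $C,c$ denote positive constants, which are universal unless stated otherwise.

**Remark 1.** Ties can make a bin arbitrarily large. Call the value at which a bin was closed its *anchor*, and write $a(x)$ for the anchor of the bin of $f(x)$. Removing the anchor leaves two intervals, which we call *half-bins*. Each half-bin contains the fitted values of fewer than $k$ observations.

## 3 Main Theorem: When LSF is Consistent

Theorem 1 of [1] takes $k=(\ln n)^2$ and asserts that
$$\sup_y\mathbb E\big(\hat F_X(y)-F_X(y)\big)^2\to0.\tag{1}$$
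Its assumptions, numbered 1a–1c and 2a–2e, are recalled in Appendix A. Assumption 2d requires each cell of the feature space to contain a ball of radius $c\,r$ within distance $r$ of each of its points.

**Proposition 1.** *If one constant $c$ must serve for all $n$ and all $r$, then Assumptions 2a and 2d of [1] are incompatible. If instead $c$ may depend on $n$, or 2d is required only for $r$ below a threshold depending on $n$, then there is an example satisfying all eight assumptions for which*
$$\mathbb E\big(\hat F_X(\tfrac12)-F_X(\tfrac12)\big)^2\to\tfrac14\qquad\text{for every }k=o(n).$$

A different hypothesis is therefore needed. A *ranking* of finitely many points is the order, including ties, that a real function induces on them.

**Definition 1.** *At sample size $n$, the estimator $\mathcal A$ has **blockwise capacity** $(J,H,\varepsilon)$ if there are non-random disjoint measurable sets $A_1,\dots,A_J\subset\mathbb R^d$, numbers $H_j\ge0$ with $\sum_jH_j\le H$, and a measurable set $\Omega$ of samples, such that:*

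1. *$P(X\notin\bigcup_jA_j)\le\varepsilon$ and $P(\mathcal D\notin\Omega)\le\varepsilon$.*
2. *Fix any $j$, any sample, and any $2n$ points of $A_j$. Replace the observations whose features lie in $A_j$ by arbitrary observations with features in $A_j$, so that the resulting sample lies in $\Omega$. The fits obtained in this way induce at most $e^{H_j}$ rankings of the $2n$ points.*

The blocks may be empty, and they are used only in the analysis. On each block, the fit may depend in any way on the data outside that block. For a randomized estimator, we require the definition to hold for each value of its random seed.

**Assumption 1.**

1. *There is a measurable function $m$ such that $f(X)\to m(X)$ in probability.*
2. *$\mathcal A$ has blockwise capacity $(J_n,H_n,\varepsilon_n)$ with $\varepsilon_n\to0$.*

The limit $m$ need not be the conditional mean. We call $m$ *sufficient* if $Y$ and $X$ are conditionally independent given $m(X)$.

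**Theorem 1.** *Consider the conditions*
$$k_n/n\to0,\qquad J_n/k_n\to0,\qquad H_n/n\to0.\tag{2}$$

*(a) Under Assumption 1 and (2), for every distribution of $(X,Y)$,*
$$\limsup_{n\to\infty}\ \sup_y\Big\{\mathbb E\big(\hat F_X(y)-F_X(y)\big)^2-\mathbb E\big(P(Y\le y\mid m(X))-F_X(y)\big)^2\Big\}\le0 .$$
*In particular, (1) holds if $m$ is sufficient.*

*(b) Suppose also that $m$ is sufficient, and that either $F_X$ is almost surely continuous or $Y$ takes countably many values. Then $\mathbb E\|\hat F_X-F_X\|^2\to0$.*

*(c) If the sequences $k_n,J_n,H_n$ violate (2), then (1) fails for some distribution and some estimator satisfying Assumption 1. One can take $m$ to be the conditional mean, $m$ sufficient, and $f$ mean square consistent.*

**Remark 2.** Assumptions 1a, 1b and 2a–2d of [1] are no longer needed. Assumption 1c is weakened to sufficiency, and 2e to convergence in probability. Sufficiency cannot be dropped: when $f=m$, the forecast depends on $X$ only through $m(X)$, so the expression in braces in (a) is non-negative.

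The next theorem is the quantitative version.

**Theorem 2.** *Let $\tau=J/k+H/n+\varepsilon$.*

*(a) For every distribution and every estimator of blockwise capacity $(J,H,\varepsilon)$,*
$$\mathbb E\|\hat F_X-\bar F_X\|^2\le C\tau .$$

*(b) Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair bit, so that $\bar F_X=F_X$. For all $J\ge1$, $H\ge0$ and $k\le cn$, there is an estimator of capacity $(J,H,0)$ with $|f-\frac12|\le1/n$ and*
$$\mathbb E\big(\hat F_X(0)-F_X(0)\big)^2\ge c\min\{1,\ J/k+H/n\}.$$

*(c) In the setting of (a), suppose that $m(X)\in[0,1]$ and $F_X=\Phi(m(X))$, where the CDFs $\Phi(u)$ satisfy $\|\Phi(u)-\Phi(v)\|\le L|u-v|$ on $[0,1]$. Put $\delta^2=\mathbb E(f(X)-m(X))^2$. Then*
$$\mathbb E\|\hat F_X-F_X\|\le C\big(L\delta+Lk/n+\sqrt\tau\big).$$
*If $m(X)$ also has a density bounded below by $\beta>0$ on $[0,1]$, then*
$$\mathbb E\|\hat F_X-F_X\|^2\le C_{L,\beta}\big(\delta^2+(k/n)^2+\tau\big).$$

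We now bound the capacity of specific estimators.

**Theorem 3.** *Let $n\ge2$.*

*(a) **Tree ensembles.** A sum of axis-parallel regression trees with at most $T$ leaves in total has capacity $(1,\,CT\ln(nd),\,0)$, however it is trained.*

*(b) **Local polynomials.** Suppose the kernel vanishes outside the unit ball and equals a polynomial near the origin. For every distribution and every $R>0$, local polynomial regression with bandwidth $h$ has capacity*
$$\big(C,\ C(1+R/h)^d\ln n,\ P(|X|>R)\big).$$
*Here $C$ depends only on $d$, the kernel and the degree.*

*(c) **Nearest neighbours.** Suppose $X$ has a density, $K/n\to0$ and $K/\ln n\to\infty$. For every $\varepsilon>0$ and all large $n$, the $K$-nearest-neighbour average has capacity $(C,\,C(n/K)\ln n,\,\varepsilon)$. Here $C$ depends on $\varepsilon$ and the law of $X$.*

*(d) **Cross-fitting.** Append to each training and test feature an independent uniform fold number in $\{1,\dots,J\}$. Let $f(x,j)$ be the prediction of an arbitrary estimator trained outside fold $j$. Then $f$ has capacity $(J,0,0)$.*

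**Corollary 1.** *Suppose $\mathbb EY^2<\infty$ and the conditional mean is sufficient. Let $k\to\infty$ and $k=o(n)$, for example $k=\lceil(\ln n)^2\rceil$. Then (1) holds for LSF built on any of the following:*

- *a consistent tree ensemble with $T\ln n=o(n)$, such as boosted trees or a random forest;*
- *Nadaraya–Watson regression with the uniform, Epanechnikov or biweight kernel, where $h\to0$ and $nh^d/\ln n\to\infty$;*
- *nearest-neighbour regression under the conditions of Theorem 3(c);*
- *the two-fold cross-fitted version of any consistent estimator.*

*Proof.* These kernel and nearest-neighbour estimators are mean square consistent whenever $\mathbb EY^2<\infty$ [2, Theorems 5.1 and 6.1]. Cross-fitting preserves convergence in probability, because both fold sizes tend to infinity. Theorem 3 gives (2), if we let $R\to\infty$ in (b) and $\varepsilon\to0$ in (c) slowly enough. Now apply Theorem 1. $\square$

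**Remark 3.** A global count does not handle smoothers. Take the moving-window average in one dimension, with distinct sorted features $X_{(i)}$. Its value at $X_{(i)}-h$ averages the $i$th label with earlier labels only. The map from the labels to these $n$ predictions is therefore invertible, and all $n!$ strict rankings occur. For bounded features, a constant number of blocks reduces the logarithmic count from $\ln n!$ to $O(h^{-1}\ln n)$.

**Remark 4.** Suppose $X$ is bounded, the conditional mean $m$ is Lipschitz, and the conditional variance is bounded. The moving window then has $\delta^2=O(h^2+1/(nh^d))$ [2, Theorem 5.2]. Take $h=(\ln n/n)^{1/(d+2)}$ and $k\asymp n^{2/3}$. Under the hypotheses of the second bound in Theorem 2(c),
$$\mathbb E\|\hat F_X-F_X\|^2=O\big((\ln n/n)^{2/(d+2)}\big).$$
Up to the logarithm, this is the classical minimax rate for estimating a Lipschitz mean.

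**Remark 5.** The necessity in Theorem 1(c) is a worst-case statement, so a particular estimator may work when (2) fails. Without cross-fitting, Corollary 1 does not cover Gaussian kernels or ensembles with order $n/\ln n$ leaves or more. As in [1], the theory concerns IID data.

## 4 Method of Proof: Freeze the Data Outside One Block

Given the observations outside a block, those inside it are IID, and they can produce only a limited number of rankings. We can therefore symmetrize one block at a time. We measure the error by a quantity that is subadditive over blocks, so dependence between blocks does not matter.

### 4.1 Problem Setup and Existing Results

Let $P_n$ be the empirical measure. When applied to sets or functions of $(x,y)$, the symbol $P$ denotes the law of $(X,Y)$ with $\mathcal D$ held fixed. Similarly, $\mathbb E_X$ averages over the test point only. For an interval $I$ and $t\in(-\infty,\infty]$, put
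$$S_I=\{(x,y):f(x)\in I\},\qquad R_{I,t}=\{(x,y)\in S_I:y\le t\}.$$

**Definition 2.** *For an integer $B\ge1$, the **level-set discrepancy** is*
$$\Delta_B=\sup\sum_b\frac{\big(P_n(R_{I_b,y_b})-P(R_{I_b,y_b})\big)^2}{P_n(S_{I_b})+P(S_{I_b})+1/B}.$$
*The supremum is over at most $B$ disjoint intervals $I_b$ and all thresholds $y_b\in(-\infty,\infty]$.*

This is a supremum over finitely many real parameters, so it is universally measurable. Each summand is at most $P_n(S_{I_b})+P(S_{I_b})$, so $\Delta_B\le2$.

We use three standard facts, in which the $\sigma_i$ are independent uniform signs.

- **(F1)** For $\ell$ fixed points $z_i$ and a family of sets of VC dimension $V\ge1$, we have $\mathbb E\max_R|\sum_i\sigma_i\mathbf 1\{z_i\in R\}|\le C\sqrt{V\ell}$ [3, Chapter 13].
- **(F2)** If $\psi$ is convex and $\lambda$-Lipschitz in the Euclidean norm, then $P(\psi(\sigma)>\mathbb E\psi(\sigma)+t)\le e^{-t^2/(8\lambda^2)}$ for $t>0$ [3, Theorem 6.10].
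- **(F3)** A list of $s$ real polynomials of degree at most $r$ in $D$ variables, with $s,r,D\ge1$, has at most $(50rs)^D$ sign vectors in $\{-,0,+\}^s$ [4, Theorem 6.2.1].

### 4.2 A Discrepancy Bound for Level Sets

The following inequality is proved in Appendix B.1.

**Theorem 4.** *For every distribution, every $B\ge1$, and every estimator of blockwise capacity $(J,H,\varepsilon)$,*
$$\mathbb E\Delta_B\le C\Big(\frac{JB+H}{n}+\varepsilon\Big).$$

For the rest of this section, take $B=2\lceil n/k\rceil$ and write $\Delta=\Delta_B$. Then $\mathbb E\Delta\le C\tau$.

*Proof.* (Theorem 2(a)) For a bin $I$ with $P(S_I)>0$, put
$$d_I=\sup_{y\le\infty}|(P_n-P)(R_{I,y})|,\qquad M_I=\max\{P_n(S_I),P(S_I)\}.$$
Apply the identity
$$\frac uU-\frac vV=\frac{(u-v)-(v/V)(U-V)}U,$$
taking for $U$ the larger of the two masses of $S_I$. It gives $\|\hat F_x-\bar F_x\|\le2d_I/M_I$ on this bin. Since $P_n(S_I)\ge k/n\ge1/B$, the denominator in Definition 2 is at most $3M_I$. Hence
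$$\mathbb E_X\|\hat F_X-\bar F_X\|^2\le\sum_I4d_I^2/M_I\le12\Delta.\qquad\square$$

**The approximation error.** Let $I$ be a half-bin, so that $P_n(S_I)+1/B\le3k/(2n)$. If $P(S_I)\ge3(P_n(S_I)+1/B)$, then the summand of Definition 2 for $I$, with threshold $\infty$, is at least $P(S_I)/3$. Otherwise $P(S_I)\le5k/n$. There are at most $B$ half-bins. Therefore, for any weights $w_I\in[0,1]$,
$$\sum_{\text{half-bins }I}w_IP(S_I)\le\frac{5k}n\sum_Iw_I+3\Delta.\tag{3}$$

Let $G$ map $\mathbb R$ into $[0,1]$, or into the $[0,1]$-valued functions of $y$, and let $V$ be its total variation. Take $w_I=\sup_{u\in I}\|G(u)-G(a_I)\|$, where $a_I$ is the anchor adjacent to $I$. These weights sum to at most $V$, so
$$\mathbb E_X\|G(f(X))-G(a(X))\|^p\le5kV/n+3\Delta,\qquad p=1,2.\tag{4}$$

Finally, $\bar F_X$ is the conditional expectation of $F_X$ given $\mathcal D$ and the bin, and $a(X)$ is determined by $\mathcal D$ and the bin. The triangle and Jensen inequalities give
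$$\big(\mathbb E\|F_X-\bar F_X\|^p\big)^{1/p}\le2\big(\mathbb E\|F_X-G(a(X))\|^p\big)^{1/p},\qquad p=1,2.\tag{5}$$
For a single $y$ and $p=2$, the factor 2 can be replaced by 1, because conditional expectation is an orthogonal projection.

*Proof.* (Theorem 1) (a) Let $\Phi_y(u)=P(Y\le y\mid m(X)=u)$. By monotonicity in $y$,
$$\mathbb E\big(\Phi_y(m(X))-\Phi_{y'}(m(X))\big)^2\le|P(Y\le y)-P(Y\le y')|.$$
Thus $\{\Phi_y\}$ is totally bounded in $L^2$ of the law of $m(X)$. Fix $\eta>0$. There is a finite family of compactly supported Lipschitz functions $\mathbb R\to[0,1]$ such that each $\Phi_y$ is within $\eta$ of some member $G_y$. Let $L$ and $V$ bound the Lipschitz constants and total variations in this family.

Write $|\cdot|_2$ for the $L^2$ norm over $(\mathcal D,X)$. Theorem 2(a), the projection form of (5), and (4) give
$$\begin{aligned}|\hat F_X(y)-F_X(y)|_2\le{}&|F_X(y)-\Phi_y(m(X))|_2+\eta+\big|\min\{1,L|f(X)-m(X)|\}\big|_2\\&+(5kV/n+3\mathbb E\Delta)^{1/2}+C\sqrt\tau .\end{aligned}$$
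The last three terms do not depend on $y$ and tend to zero. All the CDF differences are bounded by one, so squaring and letting $\eta\to0$ proves (a).

(b) Now $F_X=\Phi(m(X))$, where $\Phi$ almost surely takes values in a separable space under $\|\cdot\|$. This space is $C[-\infty,\infty]$ in the continuous case, and the closed span of countably many step functions in the discrete case. Hence $\Phi$ is an $L^2$ limit of simple functions with values in that space.

Approximate the indicators in such a simple function by compactly supported Lipschitz functions, and clip the result pointwise to $[0,1]$. This produces a Lipschitz map $G$ of finite variation with $\mathbb E\|F_X-G(m(X))\|^2\le\eta^2$. The argument of (a), now using (5) with its factor 2, gives $\limsup_n\mathbb E\|\hat F_X-F_X\|^2\le4\eta^2$.

(c) Suppose first that $k_n/n\not\to0$. Take $X$ uniform on $[0,1]$, $Y\mid X\sim\mathrm{Bernoulli}(X)$, and $f(x)=x$. Given $\mathcal D$, the forecast $\hat F_X(0)$ takes at most $n/k$ values. Its target $1-X$ is uniform, so its mean squared error is at least $k^2/(12n^2)$.

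If $k_n/n\to0$ and another part of (2) fails, use Theorem 2(b), which is proved in Appendix B.2. $\square$

*Proof.* (Theorem 2(c)) Let $G$ extend $\Phi$ by constants outside $[0,1]$. Then $V\le L$ and $\|F_X-G(f(X))\|\le L|f(X)-m(X)|$. The first bound follows from Theorem 2(a), (4) and (5), since $\mathbb E\Delta\le\sqrt{2\mathbb E\Delta}$.

For the second bound, let $|I|$ be the length of $I\cap[0,1]$, so that $\sum_I|I|\le1$ over the half-bins. Put
$$W=\sum_I|I|^2P(S_I),\qquad\delta_{\mathcal D}^2=\mathbb E_X(f(X)-m(X))^2 .$$
Since $\mathbb E_X\|G(f(X))-G(a(X))\|^2\le L^2W$, it suffices to bound $W$.

For $|I|>0$, let $I^\circ$ be the middle half of $I\cap[0,1]$. If $m(X)\in I^\circ$, then either $f(X)\in I$ or $|f(X)-m(X)|\ge|I|/4$. Therefore
$$\beta|I|/2\le P(S_I)+16|I|^{-2}\,\mathbb E_X\big[(f(X)-m(X))^2\mathbf 1\{m(X)\in I^\circ\}\big].$$
Multiplying by $|I|^2$ and summing gives $\frac\beta2\sum_I|I|^3\le W+16\delta_{\mathcal D}^2$. Set $s=5k/n$ and use $st^2\le\beta t^3/4+s^2t/\beta$ in (3):
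$$W\le s\sum_I|I|^2+3\Delta\le W/2+8\delta_{\mathcal D}^2+s^2/\beta+3\Delta .$$
Rearrange and take expectations. $\square$

## 5 Related Work

For binary labels, LSF is essentially equal-frequency histogram binning [5]. Gupta and Ramdas [6] and Sun, Song and Hero [7] analyse this method for a score that is fixed independently of the binned data. Under monotonicity and smoothness, [7] obtains a squared risk of order $B\ln B/n+B^{-2}$ with $B$ bins. Gavrilopoulos and Ziegel [8] prove consistency of isotonic recalibration of a learned mean, also using a calibration sample.

Reuse of the training sample is classically handled by counting all partitions that an algorithm can produce; see Nobel [9] and [2, Chapter 13]. Our case $J=1$ follows that idea. The closest recent work is by Futami and Fujisawa [10]. For binary labels, they bound the absolute calibration error under data reuse through the conditional mutual information [11] of the whole fit. Our proof also gives a bound in terms of information, which applies block by block and to the squared error of the entire CDF (Remark 6).

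Distributional index models impose stochastic monotonicity. Henzi, Kleger and Ziegel [12] obtain the uniform rate $(\ln n/n)^{1/6}$ on a shared sample, given an index estimated at a nearly parametric rate. Balabdaoui, Henzi and Looser [13] obtain the $L^2$ rate $n^{-1/3}$ for a jointly fitted linear index. Mammen, Rothe and Schienle [14] derive finer expansions for regression on generated covariates. They require the uniform first-stage error to be smaller than the second-stage bandwidth. Theorem 1 needs no monotonicity and no first-stage rate, and its bins may be much narrower than the error of $f$.

Several ingredients of our proofs come from earlier work. Conditioning on other folds is the standard argument for cross-fitting [15], and pooled out-of-fold calibration appears in [16]. Colouring is a standard device for local dependence [17], and symmetrization with a quadratic penalty is developed in [18]. The parity construction in our lower bound comes from hat-guessing puzzles. It resembles the leakage of leave-one-out target statistics noted in [19]. A worst-case factor equal to the number of folds is also known for cross-validation averages [20]. To our knowledge, the blockwise criterion, its verification for smoothers, and the resulting sharp theory of LSF are new.

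## A The Assumptions of Hasson et al.

Let $k'$ be the number of distinct fitted values, and let $V_1,\dots,V_{k'}$ be their Voronoi intervals. The assumptions of [1] are as follows.

- **1a.** The functions $x\mapsto F_x(y)$ are uniformly equicontinuous, and the conditional mean is bounded.
- **1b.** Balls of any given radius, centred in the range of $X$, have probability bounded away from zero.
- **1c.** $F_x(y)$ is a uniformly continuous function of $\mathbb E(Y\mid X=x)$, uniformly in $y$.
- **2a.** With probability tending to one, $k'/n$ exceeds a positive constant.
- **2b.** With probability tending to one, $f(X)$ avoids any given vanishing fraction of the lowest and highest fitted values.
- **2c.** The longest bounded $V_j$ has length $o_P((\ln n)^{-2})$.
- **2d.** For all $j$, all $x\in f^{-1}(V_j)$ and all $r>0$, the part of $f^{-1}(V_j)$ within distance $r$ of $x$ contains a ball of radius $c\,r$.
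- **2e.** $f(X)\to\mathbb E(Y\mid X)$ in mean square.

*Proof.* (Proposition 1) Choose a point in each $f^{-1}(V_j)$, and let $R$ bound their norms. By 2d, a ball of radius $r+R$ contains $k'$ disjoint balls of radius $cr$. Comparing volumes as $r\to\infty$ gives $k'\le c^{-d}$. For fixed $c$, this contradicts 2a.

**The example.** Let $X$ and $Y$ be independent and uniform on $[0,1)$, so that 1a–1c hold. Divide $[0,1)$ into $M=n^3$ equal cells. On an occupied cell, let $t(x)$ be the label of the first observation in it. On an empty cell, copy the value of the nearest occupied cell to the left, cyclically. Extend $t$ to $\mathbb R$ by
$$t(x)=t(0)\ \text{ for }x<0,\qquad t(x)=t\big((l\bmod M)/M\big)\ \text{ for }x\in[2^l,2^{l+1}),\ l\ge0 .$$
Set $f=\frac12+t/n$. Since $|f-\frac12|\le1/n$, both 2c and 2e hold.

With probability at least $1-1/n$, no two observations share a cell. On this event $k'=n$, which gives 2a. Moreover, $f(X)=f(X_i)$ for an index $i$ determined by the features alone. The rank of $Y_i$ is therefore uniform and independent of the order statistics of the labels. This gives 2b.

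**Checking 2d.** Each $E=f^{-1}(V_j)$ is a level set of $t$, and is a union of intervals of length at least $1/M$. Thus 2d holds with $c=1/2$ for $r\le1/M$.

For general $r$, each $x\in E$ lies in an interval of $E$ of length at least $(1+|x|)/(4M)$. If $r\le2^{M+2}(1+|x|)$, then $E\cap(x-r,x+r)$ contains an interval of length $r/(M2^{M+4})$. For larger $r$, the interval $(x-r,x+r)$ contains $[0,r/2]$. The latter contains $M$ consecutive intervals $[2^l,2^{l+1})$ of length at least $r/2^{M+2}$, and one of them lies in $E$. So 2d holds for every $r$ with $c=1/(M2^{M+5})$.

**Failure of LSF.** When no cell is shared, each bin consists of fewer than $2k$ consecutive order statistics of the labels. At most one bin has labels on both sides of $\frac12$. Hence $\hat F_X(\frac12)\in\{0,1\}$ with probability at least $1-(2k+1)/n$, whereas $F_X(\frac12)=\frac12$. $\square$

On $[0,1)$, this estimator is one boosting step with a deep tree and a small learning rate. The step of [1] that fails is the estimation bound in its Appendix B.2.2. That bound uses a count of partitions valid for axis-parallel trees with one leaf per cell, whereas a cell of LSF may be a union of many leaves.

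## B Proofs

### B.1 Proof of Theorem 4

We first treat one fixed ranking. Consider $N$ labelled points, grouped into pairs $(z_i,z_i')$ with labels $(y_i,y_i')$. Let $\rho$ be a ranking of these points, and break its ties in a fixed way. A *run* is a set of consecutive points. For a run $E$, put
$$W(E,y)=\sum_i\sigma_i\big(\mathbf 1\{z_i\in E,\ y_i\le y\}-\mathbf 1\{z_i'\in E,\ y_i'\le y\}\big),$$
and define
$$\Psi_\rho(\sigma)=\max\Big(\sum_b\frac{W(E_b,u_b)^2}{|E_b|+N/B}\Big)^{1/2}.$$
The maximum is over at most $B$ disjoint runs $E_b$ and all thresholds $u_b$.

**Lemma 1.** *We have $\mathbb E\Psi_\rho^2\le CB$ and $\mathbb E\exp\big((\Psi_\rho-\mathbb E\Psi_\rho)_+^2/32\big)\le2$.*

*Proof.* Put $w=N/B$. Group the runs by their length, which lies in $(\ell/2,\ell]$ for some $\ell\in\{1,2,4,\dots\}$ with $\ell<2N$. Each run of class $\ell$ lies in a window of positions $(a\ell,(a+2)\ell]$, where $0\le a<\lceil N/\ell\rceil$. There are at most $3N/\ell$ such windows, and each contains at most three disjoint runs of this class.

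Let $M_{\ell,a}$ be the maximum of $|W(E,y)|$ over all runs in window $a$ and all $y$. In the coordinates (position, label), the sets involved are rectangles, which have VC dimension four. Applying (F1) separately to the primed and unprimed points gives $\mathbb EM_{\ell,a}\le C\sqrt\ell$. This maximum depends on at most $2\ell$ signs, and each sign changes it by at most 2. The bounded differences inequality then gives $\mathbb EM_{\ell,a}^4\le C\ell^2$.

If $\ell\ge w$, the runs of class $\ell$ contribute at most $(6/\ell)\sum_aM_{\ell,a}^2$ to $\Psi_\rho^2$. The expectation of this is at most
$$CN/\ell=CB\,w/\ell .$$
If $\ell<w$, we use that there are at most $B$ runs. By Cauchy–Schwarz, they contribute at most $w^{-1}(3B\sum_aM_{\ell,a}^4)^{1/2}$. The expectation of this is at most
$$Cw^{-1}\sqrt{BN\ell}=CB\sqrt{\ell/w}.$$
Both bounds sum geometrically over $\ell$, which proves the first claim.

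Next, extend $\Psi_\rho$ to real vectors $v$ in place of $\sigma$. It is a seminorm. By Cauchy–Schwarz, $W(E,y)^2/|E|$ is at most the sum of $v_i^2$ over the points of $E$. Each index $i$ belongs to two points, so $\Psi_\rho(v)^2\le2|v|^2$. Thus $\Psi_\rho$ is convex and $\sqrt2$-Lipschitz. By (F2),
$$P\big((\Psi_\rho-\mathbb E\Psi_\rho)_+^2>s\big)\le e^{-s/16}.$$
Integrating this tail proves the second claim. $\square$

**Step 1: Linearize.** For $|u|\le w$, we have $u^2/w=\max_{|t|\le1}(2tu-t^2w)$. Therefore
$$\Delta_B=\sup\big\{2(P_n-P)g-(P_n+P)\gamma-q\big\},$$
where
$$g=\sum_bt_b\mathbf 1_{R_{I_b,y_b}},\qquad\gamma=\sum_bt_b^2\mathbf 1_{S_{I_b}},\qquad q=\frac1B\sum_bt_b^2 .$$
The supremum now also ranges over $t_b\in[-1,1]$. Note that $g^2\le\gamma\le1$.

**Step 2: Separate the blocks.** Discard any block of probability zero. Let $p_j=P(X\in A_j)$, and let $P_j$ be the law of $(X,Y)$ given $X\in A_j$. Put $\mathcal I_j=\{i:X_i\in A_j\}$, $n_j=|\mathcal I_j|$, $\hat p_j=n_j/n$ and $Z_i=(X_i,Y_i)$. The contribution of $A_j$ to $2(P_n-P)g-(P_n+P)\gamma$ equals
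$$\frac1n\sum_{i\in\mathcal I_j}\Big[2\big(g(Z_i)-P_jg\big)-\gamma(Z_i)-\tfrac12P_j\gamma\Big]+\Big[(\hat p_j-p_j)\big(2P_jg+\tfrac12P_j\gamma\big)-\tfrac12p_jP_j\gamma\Big].$$
Both $|P_jg|$ and $P_j\gamma$ are at most $\sqrt{P_j\gamma}$. Maximizing a quadratic in $\sqrt{P_j\gamma}$ bounds the last bracket by $\frac{25}8(\hat p_j-p_j)^2/p_j$. The expectation of this bound is at most $4/n$.

The uncovered region $A_0$ contributes at most $2(P_n+P)(A_0\times\mathbb R)$, whose expectation is at most $4\varepsilon$. On $\Omega^c$ we use $\Delta_B\le2$. Since $q\ge\sum_j\hat p_jq$, we obtain
$$\mathbb E\Delta_B\le\frac1n\sum_j\mathbb E[\mathbf 1_\Omega\Gamma_j]+\frac{4J}n+6\varepsilon,\tag{6}$$
where
$$\Gamma_j=\sup\Big\{\sum_{i\in\mathcal I_j}\Big[2\big(g(Z_i)-P_jg\big)-\tfrac12\big(\gamma(Z_i)+P_j\gamma\big)\Big]-n_jq\Big\}.$$

**Step 3: Symmetrize within one block.** Fix $j$, and condition on $\mathcal I_j$ and on all observations outside $A_j$. We may assume $n_j\ge1$. The $Z_i$ with $i\in\mathcal I_j$ are now IID with law $P_j$. Draw independent copies $Z_i'$.

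By Jensen's inequality, we can bound $\Gamma_j$ by replacing $P_jg$ and $P_j\gamma$ with $g(Z_i')$ and $\gamma(Z_i')$, and averaging over the copies outside the supremum. Let $\rho$ be the ranking that $f_{\mathcal D}$ induces on these $N=2n_j$ points. Each interval $I_b$ selects a run $E_b$. With all signs equal to $+1$, the expression being maximized becomes
$$\sum_b\Big[2t_bW(E_b,y_b)-\tfrac12t_b^2\big(|E_b|+N/B\big)\Big]\le2\Psi_\rho(1,\dots,1)^2 .$$

Now swap $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$. This preserves their joint law. Let $\mathcal D^\sigma$ be the resulting training sample, and let $\rho^\sigma$ be the ranking that its fit induces on the same $N$ points. The sets $E_b$ are unions of tied classes, so they are runs under any tie-breaking rule. Hence
$$\mathbb E[\mathbf 1_\Omega\Gamma_j]\le2\,\mathbb E\big[\mathbf 1\{\mathcal D^\sigma\in\Omega\}\,\Psi_{\rho^\sigma}(\sigma)^2\big].\tag{7}$$

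Condition also on the pairs. The samples $\mathcal D^\sigma$ differ only inside $A_j$. By Definition 1, the set $\mathcal R=\{\rho^\sigma:\mathcal D^\sigma\in\Omega\}$ has at most $e^{H_j}$ elements, and this set does not depend on the realized signs. If it is empty, the conditional expectation in (7) is zero. Otherwise, Lemma 1 and Jensen's inequality give
$$\mathbb E_\sigma\max_{\rho\in\mathcal R}(\Psi_\rho-\mathbb E_\sigma\Psi_\rho)_+^2\le32(H_j+\ln2).$$
Together with $(\mathbb E_\sigma\Psi_\rho)^2\le CB$, this bounds (7) by $C(B+H_j)$. Substituting into (6) proves Theorem 4. $\square$

**Remark 6.** Take $\Omega$ to be the set of all samples. Let $\iota_j$ be the mutual information between $\sigma$ and $\rho^\sigma$, conditional on $\mathcal I_j$, the pairs and the frozen data. The Donsker–Varadhan inequality and Lemma 1 bound the expected squared positive deviation of $\Psi_\rho(\sigma)$, evaluated at $\rho=\rho^\sigma$, by $32(\iota_j+\ln2)$. Hence all our upper bounds also hold with $H$ replaced by $\sum_j\iota_j$.

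### B.2 Proof of Theorem 2(b)

Set $p=1/100$ and $\alpha=20000$, and assume $k\le n/(2\alpha)$. Take positive integers $N,Q$ such that
$$\lambda:=\frac n{2NQ}\ge1,\qquad\lambda Q\ge\alpha k .$$
We construct an estimator whose error is at least $c/\lambda$, and then choose $N$ and $Q$.

**The estimator.** Divide $[0,\frac12)$ into equal cells $C_{s,j}$, indexed by a group $s\le N$ and a position $j\le Q$. The expected count in each cell is $\lambda$. Divide $[\frac12,1]$ into equal *spacers* $D_0,\dots,D_{2N}$. Put
$$U_{s,j}=\sum_{X_i\in C_{s,j}}(2Y_i-1),\qquad b_{s,j}=\mathbf 1\{U_{s,j}>0\}.$$
Define $f=\frac12+\phi/(4Nn)$, where
$$\phi=2t\ \text{ on }D_t,\qquad\phi=4s-3+2\Big(\sum_{j'\ne j}b_{s,j'}\bmod2\Big)\ \text{ on }C_{s,j}.$$
The value on $C_{s,j}$ uses no observation from that cell. However, the parity in its definition equals the parity of the whole group plus $b_{s,j}$, modulo 2. Consequently the union $L_s$ of the cells of group $s$ with $b_{s,j}=1$ is a level set of $f$ whenever it is non-empty.

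**The error.** Call a cell *strong* if its count is at least $\lambda/2$ and $U_{s,j}\ge\sqrt{\lambda/8}$. By the Paley–Zygmund inequality, the count is at least $\lambda/2$ with probability at least $1/8$. Given a count $\nu\ge1$, the same inequality and symmetry give $P(U_{s,j}\ge\sqrt\nu/2)\ge3/32$. So each cell is strong with probability at least $p$. It follows that, with probability at least $p/2$, group $s$ has at least $pQ/2$ strong cells.

Each spacer has expected count at least $\lambda Q/3\ge\alpha k/3$. By Chebyshev's inequality, it holds fewer than $k$ observations with probability at most $12/\alpha$. Similarly, group $s$ holds more than $2\lambda Q$ observations with probability at most $1/\alpha$. Since $37/\alpha<p/4$, the following hold together with probability at least $p/4$:

- group $s$ has at least $pQ/2$ strong cells;
- group $s$ holds at most $2\lambda Q$ observations;
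- each of $D_{2s-2},D_{2s-1},D_{2s}$ holds at least $k$ observations.

On this event, $L_s$ holds at least $p\lambda Q/4\ge k$ observations. In the order of fitted values, the spacer just before $L_s$ closes a bin, and the spacer just after it fills a bin. Thus the observations of $L_s$ form exactly one bin. The set $L_s$ has probability at least $p/(4N)$, and for $x\in L_s$,
$$\big|\hat F_x(0)-\tfrac12\big|\ge\frac{(pQ/2)\sqrt{\lambda/8}}{4\lambda Q}=\frac c{\sqrt\lambda}.$$
Summing over the $N$ groups gives $\mathbb E(\hat F_X(0)-\frac12)^2\ge c/\lambda$.

**The term $J/k$.** Take $N=\lfloor n/(2\alpha k)\rfloor$ and $Q=\min\{J,k\}$. Then $\alpha k\le\lambda Q\le2\alpha k$ and $\lambda\ge1$. Use the blocks $A_j=\bigcup_sC_{s,j}$, adding the spacers to $A_1$. The fit on each block is determined by the data outside it, so the capacity is $(J,0,0)$. The error is at least $c\min\{1,J/k\}$.

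**The term $H/n$.** If $H\ge1$, take $N=1$ and $Q=\lfloor\min\{H,n/2\}\rfloor$. There are at most $2^Q\le e^H$ possible fits, so the capacity is $(1,H,0)$. The error is at least $c\min\{1,H/n\}$. If $H<1$, then $H/n\le J/k$ and the first choice suffices.

Both estimators have capacity $(J,H,0)$. The one with the larger error proves the claim. $\square$

### B.3 Proof of Theorem 3

In each case, fix the $2n$ query points of Definition 1. Except in (c), let $\Omega$ contain all samples.

**(a) Tree ensembles.** Use one block. Listing the nodes in preorder and marking each as internal or leaf shows that there are at most $2^{2T+1}$ forest shapes. Each of the at most $T$ internal nodes can split the query points in at most $d(2n+1)$ ways. Given the shape and the splits, the predictions are linear in at most $T$ leaf values. Applying (F3) to their pairwise differences gives at most $(100n^2)^T$ rankings. The logarithm of the product of these counts is at most $CT\ln(nd)$.

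**(b) Local polynomials.** Let $\kappa$ be the kernel, and suppose it equals a polynomial on the closed ball of radius $a>0$. Let $\pi(u)$ be the vector of monomials up to the chosen degree, beginning with 1. With $u_i=(X_i-x)/h$, put
$$M(x)=\sum_i\kappa(u_i)\pi(u_i)\pi(u_i)^\top,\qquad v(x)=\sum_i\kappa(u_i)\pi(u_i)Y_i .$$
The estimate $f(x)$ is the first coordinate of $M(x)^{-1}v(x)$, or zero if $M(x)$ is singular.

Tile $\mathbb R^d$ by cubes of diameter $ah$, and retain the $N\le C(1+R/h)^d$ cubes that meet the ball of radius $R$ about the origin. Colour each cube by its grid index modulo $q$ in every coordinate, where $(q-1)a/\sqrt d>1$. Distinct cubes of the same colour are then more than $h$ apart. Let the blocks be the $q^d$ colour classes of retained cubes, and let $N_j$ be the number of cubes in $A_j$.

Freeze the observations outside $A_j$, and take a query $x$ in a cube $E\subset A_j$. The frozen observations contribute constants to $M(x)$ and $v(x)$. Observations in the other cubes of $A_j$ contribute nothing. For observations in $E$, the kernel is a polynomial. Hence $M(x)$ and $v(x)$ are affine functions of the moments
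$$\sum_{X_i\in E}X_i^\nu,\qquad\sum_{X_i\in E}Y_iX_i^\nu,$$
where $\nu$ ranges over multi-indices of bounded degree.

Collect these moments for all cubes of $A_j$ in a vector $\theta$ of dimension at most $CN_j$. By Cramer's rule, there are polynomials $\xi_x,\zeta_x$ of bounded degree such that $f(x)=\xi_x(\theta)/\zeta_x(\theta)$ when $\zeta_x(\theta)\ne0$, and $f(x)=0$ otherwise. The ranking is determined by the signs of the $O(n^2)$ polynomials
$$\xi_x,\qquad\zeta_x,\qquad\xi_x\zeta_{x'}-\xi_{x'}\zeta_x .$$
By (F3), we can take $H_j\le CN_j\ln n$. Summing over $j$ proves (b).

**(c) Nearest neighbours.** Break distance ties by index. Let $\mu$ be the law of $X$, write $\mathbb B(x,t)$ for a closed ball, and put $r=(K/n)^{1/d}$. Given $a,\Lambda>0$, call $x$ *regular* if
$$|x|\le\Lambda,\qquad\mu(\mathbb B(x,2ar))\le\frac K{2n},\qquad\mu(\mathbb B(x,\Lambda r))\ge\frac{2K}n .$$
By Lebesgue's differentiation theorem, for $\mu$-almost every $x$ the quantity $(n/K)\mu(\mathbb B(x,tr))$ tends to $t^d$ times a finite positive number depending on $x$. Choose $a$ small and $\Lambda$ large. By Fatou's lemma, the regular points then have probability at least $1-\varepsilon$ for all large $n$.

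Tile $\mathbb R^d$ by cubes of diameter $ar$. Retain each cube $E$ that contains a regular point, and fix one such point $x_E$. There are $N\le Cn/K$ retained cubes. As in (b), use a constant number of colours so that distinct cubes of one colour are more than $(\Lambda+a)r$ apart. The colour classes are the blocks.

Let $\Omega$ be the event that, for every retained $E$, the ball $\mathbb B(x_E,2ar)$ holds at most $K$ observations and the ball $\mathbb B(x_E,\Lambda r)$ holds at least $K$. Chernoff's bounds give $P(\mathcal D\notin\Omega)\le2Ne^{-K/6}\to0$.

Work on $\Omega$, and take $x\in E\subset A_j$. Since $E\subset\mathbb B(x,ar)\subset\mathbb B(x_E,2ar)$, all $n_E$ observations in $E$ are among the $K$ nearest neighbours of $x$. All $K$ neighbours lie within $(\Lambda+a)r$ of $x$, so none lies in another cube of $A_j$. Therefore $Kf(x)$ equals the sum of the labels in $E$, plus the sum of the labels of the $K-n_E$ nearest frozen observations.

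There are at most $(n+1)^{N_j}$ choices for the counts $n_E$. Given these counts, the predictions are affine in the $N_j$ label sums. By (F3), we can again take $H_j\le CN_j\ln n$, which proves (c).

**(d) Cross-fitting.** Let $A_j$ consist of the features with fold number $j$. The frozen observations determine $f$ on $A_j$, so only one ranking can occur. $\square$
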